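# Optimal Regret for Stackelberg Learning with Upfront Payment

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who shares its reward with a follower may still have to pay the follower to explore. Under *upfront* payment, the leader is charged for every payment it posts, whether or not the follower collects it. For cooperative Stackelberg Markov games, Yan and Zhang (2025) obtained $O(T^{2/3})$ regret in this setting, against $O(\sqrt T)$ when only collected payments are charged. We close this gap. With $S$ states, $A$ leader actions, $B$ follower actions, values in $[0,1]$ and cost multiplier $\kappa$, a polynomial-time algorithm has upfront regret $\tilde O(\sqrt{(1+\kappa S)SABT})$ for every $T$. It offers a random, heavy-tailed bonus for following a suggested policy, and needs only that the follower do no worse than by obeying. For such followers we prove a lower bound that matches up to logarithmic factors once $S\gtrsim\log T$. For exact best responders, the lower bound matches in every parameter except $B$. We also sharpen the trajectory-payment bound, and show that paying upfront costs a factor $\sqrt S$ rather than a worse exponent of $T$.

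## 1 Introduction

A provider that improves an assistant must spend its money before it knows which features will be used. Yan and Zhang (2025) model this as a cooperative Stackelberg Markov game. The leader commits to a policy and to payments on state-action triples, and the follower then responds. They show that learning without payment can take exponentially many episodes. Their main positive results are regret $O(\sqrt T)$ under trajectory payment and $O(T^{2/3})$ under upfront payment (their Theorems 6.4 and 6.5). Their upfront lower bound is $\Omega(\sqrt T)$, which they match only in a special case with deterministic rewards.

The difficulty comes from rarely visited states. An optimistic learner keeps a large bonus on such a state for a long time, and under upfront payment it pays that bonus in every episode. Ending exploration early limits the expense, but leads to the rate $T^{2/3}$. We ask: what does paying upfront really cost?

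**Contributions:** Table 1 summarizes the results.

1. We improve the upfront regret from $O(T^{2/3})$ to $\tilde O(\sqrt T)$, with unknown transitions, stochastic rewards and no reachability assumption. The bound has no lower-order term.
2. We prove a lower bound with the same dependence on $S$, $A$, $\kappa$ and $T$. It holds already at horizon two and allows randomized commitments. We also determine the tradeoff between regret and payment budget.
3. We improve the leading term of the trajectory-payment bound by a factor $\sqrt{(1+\kappa)HS}$, which makes it optimal for constant $\kappa$.

| Payment | Yan and Zhang (2025) | Upper bound here | Lower bound here |
|---|---|---|---|
| Upfront | $T^{2/3}$, other parameters fixed | $\sqrt{(1+\kappa S)SABT}$ | $\sqrt{(1+\kappa S)SKT}$ |
| Trajectory | $(1+\kappa)\sqrt{HS^2ABT}$ | $\sqrt{(1+\kappa)SABT}+(1+\kappa)S^2AB$ | $\sqrt{SKT}$ |

*Table 1: Regret up to logarithmic factors, capped at $T$, with values normalized to $[0,1]$. For per-step rewards in $[-1,1]$, multiply the upper bounds by $2H$. Here $K=A$ for exact best responders and $K=AB$ for the larger class of 0-rational followers (Definition 2.1).*

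## 2 Formulation

### 2.1 Stackelberg Markov Game

The state space $\mathcal S$ is divided into $H$ layers and has $S$ states in total. The action sets $\mathcal A$ and $\mathcal B$ have sizes $A$ and $B$. We write $x=(s,a,b)$ for a triple and $X=SAB$ for the number of triples.

Each episode starts at a random state of the first layer. A visit to $x$ produces a common reward $R$ with mean $r(x)$, and a state $s'$ in the next layer. The leader observes the trajectory but knows none of these distributions. We write $Pf(x)=\mathbb E[f(s')\mid x]$, and all value functions vanish after step $H$.

Let $V^{\pi,\mu}(f)$ be the expected sum of $f$ over an episode under leader policy $\pi$ and follower policy $\mu$. We drop the argument when $f=r$. The optimal values over joint policies are $V^*$, $V^*(s)$ and $Q^*(x)$.

**Normalization:** We assume $R\in[0,1]$ and $V^*(s)\le1$ for all $s$. Every game with per-step rewards in $[-1,1]$ takes this form after replacing $R$ by $(R+1)/(2H)$ and dividing payments by $2H$. This preserves best responses and divides regret by $2H$.

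**Learning protocol:** Before episode $k$, the leader commits to a Markov policy $\pi_k$ and a payment function $\beta_k\ge0$ on triples. It also names a deterministic Markov policy $\mu_k^0$ as a suggestion. The follower then chooses a policy $\mu_k$, which may be randomized and history-dependent.

**Definition 2.1.** The follower is *$\eta$-rational* if, in every episode,
$$V^{\pi_k,\mu_k}(r+\beta_k)\ \ge\ V^{\pi_k,\mu_k^0}(r+\beta_k)-\eta .$$

A best responder is 0-rational under any tie-breaking rule, and need not even see the suggestion. Our upper bounds with $\eta=0$ therefore hold in the model of Yan and Zhang.

### 2.2 Payment Settings

With common rewards, the Stackelberg optimum pays nothing and has value $V^*$ (Yan and Zhang, 2025, Lemma 6.2). Define the policy loss and the posted total by
$$\mathcal L=\mathbb E\sum_{k=1}^T\big(V^*-V^{\pi_k,\mu_k}\big),\qquad \mathcal C=\mathbb E\sum_{k=1}^T\sum_x\beta_k(x).$$

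**Definition 2.2.** For $\kappa\ge0$, the regrets under upfront and trajectory payment are
$$\mathcal R^{\rm up}(T)=\mathcal L+\kappa\,\mathcal C,\qquad \mathcal R^{\rm tr}(T)=\mathcal L+\kappa\,\mathbb E\sum_{k=1}^T V^{\pi_k,\mu_k}(\beta_k).$$

Throughout, $T\ge2$ is known and $\iota=\log(2XT)$. The symbol $\lesssim$ hides absolute constants, and a tilde hides powers of $\iota$.

## 3 Related Works

**Learning with Payment:** The closest work is Yan and Zhang (2025), and we know of no later improvement of its upfront bound. Scheid et al. (2024) and Wu et al. (2024) obtain $\sqrt T$ rates in principal-agent bandits and, under regularity assumptions, in MDPs. Helou (2026) obtains sublinear welfare regret with a learning agent under ergodicity. Frazier et al. (2014) and Wang and Huang (2018) pay myopic agents to explore bandits. These five works charge only realized payments, so the cost of subsidizing rare states does not arise. Zhao et al. (2023) show that an omniscient follower can either help or hinder a leader who cannot pay.

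**Regret in Tabular MDPs:** Our planner is a variant of MVP (Zhang, Ji and Du, 2021). The doubling batches and the union bound over their completion orders are due to Zhang, Chen, Lee and Du (2024). Their analysis executes the planner's policy, which our follower may refuse to do, so we prove the form we need. The trajectory bound combines Yan and Zhang's idea of paying the exploration bonus with the $1/n$ bonus of Lee and Oh (2025) and the reference-value decomposition of Azar et al. (2017).

**Random Prices and Obedience:** Paying players to follow a prescribed strategy appears in Monderer and Tennenholtz (2004). Random prices are combined with importance weights in data procurement (Roth and Schoenebeck, 2012; Abernethy et al., 2015). Our new step is to bound the importance weights by the suboptimality of the suggested policy, which yields a self-bounding inequality for the regret.

**Lower Bounds:** We use Yan and Zhang's ideas of a hidden action code and a rarely reached branch. To control what a best response reveals about the code, we add Gaussian masking and an adaptive-sensing argument in the style of Arias-Castro et al. (2013).

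## 4 Learning in Cooperative Games with Upfront Payment

### 4.1 Regret Guarantees

The proofs for this subsection are in Appendix A.

**Theorem 4.1.** *There is a polynomial-time leader algorithm, which does not use $\eta$, such that in every game and against every $\eta$-rational follower,*
$$\mathcal R^{\rm up}(T)\ \le\ C\iota^2\sqrt{(1+\kappa S)\,SABT}+4\eta T,$$
*where $C$ is an absolute constant.*

The algorithm plans as though it controlled both players. It splits the successive samples $(R,s')$ of each triple into batches of sizes $1,2,4,\dots,2^{\lfloor\log_2T\rfloor}$. There are $m=X(1+\lfloor\log_2T\rfloor)$ batches in all. Let $L=\log(3mT)$. For numbers $Y_1,\dots,Y_n\in[0,2]$ with mean $\hat Y$ and variance $\hat v=\frac1n\sum_i(Y_i-\hat Y)^2$, define
$$F(Y_1,\dots,Y_n)=\min_{0<\alpha\le1/4}\Big\{\hat Y+\alpha\hat v+\frac{2L}{\alpha n}\Big\}.$$

> **Algorithm 1: Obedience Lottery**
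>
> **Require:** $\theta\in[1/T,1]$. Set $J=\lceil\log_2(4/\theta)\rceil$. In each episode:
>
> 1. **Plan.** Work backward through the layers. If $x$ has no completed batch, set $\bar Q(x)=1$. Otherwise set $\bar Q(x)=\min\{1,F((R_i+\bar V(s_i'))_i)\}$, using the largest completed batch of $x$. Set $\bar V(s)=\max_{a,b}\bar Q(s,a,b)$, and let $\nu(s)=(\pi(s),\mu^0(s))$ be a maximizer.
> 2. **Draw a price.** Set $\tau=2^j\theta$ with probability $2^{-j-1}$, for $j=0,\dots,J$. With the remaining probability set $\tau=0$.
> 3. **Commit.** Announce $\pi$ and suggest $\mu^0$. Post $\tau$ on every triple $(s,\nu(s))$ and zero elsewhere.
> 4. **Record** all observed samples, whether or not the follower obeys.

The expected price is only $(J+1)\theta/2$. Since rewards are shared, the follower declines a price $\tau$ only when it can improve on $\nu$. Trajectories that need a high price are therefore rare whenever $\nu$ is nearly optimal. The next lemma makes this precise. We write $\mathbb E^\nu$ for an episode of the joint policy $\nu$, and $\mathbb E^{\rm lot}$ for an actual episode, including the draw of $\tau$.

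**Lemma 4.2.** *Let $g=V^*-V^\nu+\eta$. On trajectories of $\nu$ there are weights $W_1\le\dots\le W_H$ in $\{4,8,\dots,2^{J+2},\infty\}$, with $W_h$ determined by the history up to $s_h$, such that:*

1. *$\mathbb E^\nu[f(x_h)/W_h]\le\mathbb E^{\rm lot}f(x_h)$ for every $f\ge0$ and every $h$;*
2. *$\mathbb P^\nu(W_H=\infty)\le g/2$;*
3. *$\mathbb E^\nu\min\{W_H,2^{J+2}\}\le4+8Jg/\theta$.*

To measure the planner's error at $x$, define
$$e(x)=\big(\bar Q(x)-r(x)-P\bar V(x)\big)^+,\qquad v(x)=\operatorname{Var}\big(R+\bar V(s')\mid x\big),\qquad u(x)=\frac{e(x)^2}{v(x)+e(x)},$$
with $0/0=0$. Note that $u\le e\le1$. The weights let us bound the suboptimality of $\nu$ by errors on the triples that are actually visited.

**Lemma 4.3.** *Suppose $\bar V(s)\ge V^*(s)$ for all $s$, and let $I=\mathbb E^{\rm lot}\sum_hu(x_h)$. Then*
$$g\ \le\ 4\eta+68\sqrt I+2304\,JI/\theta .$$

These errors have a small sum, however the data are collected. A subscript $k$ refers to episode $k$.

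**Lemma 4.4.** *With probability at least $1-1/T$, we have $\bar V_k(s)\ge V^*(s)$ for all $k$ and $s$. Moreover, $\mathbb E\sum_{k,h}u_k(x_h^k)\lesssim X\iota^2$.*

Together, these lemmas give the following tradeoff. Theorem 4.1 follows by tuning $\theta$.

**Proposition 4.5.** *Algorithm 1 satisfies*
$$\mathcal L-4\eta T\lesssim\iota\sqrt{XT}+X\iota^3/\theta,\qquad \mathcal C\lesssim ST\theta\iota .$$

### 4.2 Hardness Results

We next show that the factor $1+\kappa S$ is necessary. The proofs are in Appendix B.

**Theorem 4.6.** *Let $A,B,H\ge2$ and $S\ge\max\{2H,66\log(8T)\}$. Let $K=A$ for the class of exact best responders, and $K=AB$ for the class of 0-rational followers. For every leader algorithm, each bound below holds for some game and some follower in the class.*

1. *$\mathcal L\gtrsim\min\{T,\sqrt{SKT}\}$.*
2. *$\mathcal R^{\rm up}(T)\gtrsim\min\{T,\ \iota^{-3/2}\sqrt{(1+\kappa S)SKT}\}$.*
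3. *If the algorithm guarantees $\mathcal C\le\Lambda$ on all instances, where $\Lambda>0$, then $\mathcal L\gtrsim\min\{T,\ \iota^{-3}S^2KT/\Lambda\}$.*

The proof has to handle a subtlety. A best response to a *randomized* commitment answers a linear threshold query about the rewards. A leader could use such queries to find a hidden good action by binary search. We prevent this by adding a small, fixed random perturbation to every reward in the hidden branch.

**Corollary 4.7.** *Under the assumptions of Theorem 4.6, the minimax policy loss against 0-rational followers, subject to $\mathcal C\le\Lambda$, is*
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{SABT}+\frac{S^2ABT}{\Lambda}\Big\}\Big).$$

## 5 Contrasting the Two Payment Settings

A comparison of the two settings needs a sharp trajectory bound. We keep the planner and change the payment. Let $n(x)$ be the size of the batch in use at $x$, with $n(x)=1$ if there is none. The proof is in Appendix C.

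**Theorem 5.1.** *Replace the lottery in Algorithm 1 by the payment $\lambda/n(x)$ on each triple $x=(s,\nu(s))$. For a suitable $\lambda$ depending only on $S,A,B,T,\kappa$, and against every $\eta$-rational follower,*
$$\mathcal R^{\rm tr}(T)-\eta T\ \lesssim\ \iota\sqrt{(1+\kappa)SABT}+(1+\kappa)S^2AB\,\iota^2 .$$

For example, take direct payment ($\kappa=1$) and a best responder with two actions. Suppose that $T\ge S^3A$ and that Theorem 4.6 applies. The minimax regret is then $\tilde\Theta(\sqrt{SAT})$ under trajectory payment and $\tilde\Theta(S\sqrt{AT})$ under upfront payment. Up to logarithmic factors, paying upfront costs a factor $\sqrt S$.

## 6 Discussion

Upfront payment allows the same $\sqrt T$ rate as trajectory payment. One random price per episode achieves it, and the leader never estimates how reachable a state is.

**Future Work:** For exact best responders, a factor $\sqrt B$ separates our bounds. Such a follower reveals which of its actions are good, so this factor may be removable. The optimal dependence on large $\kappa$ under trajectory payment is also open.

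**Limitations:** Our bounds hold in expectation and assume that follower actions are observed. The lower bound needs $S\gtrsim\log T$. Optimality is stated for values in $[0,1]$. For per-step rewards in $[-1,1]$, we do not show that the resulting factor $H$ is needed in the payment term.

## A Proofs for Regret Guarantees under Upfront Payment

### A.1 Proof of Lemma 4.2

Fix a price $\tau\ge0$ and the follower's response $\mu$. Let $N$ be the number of steps at which the follower departs from $\mu^0$. The follower collects $\tau(H-N)$, whereas obeying would collect $\tau H$. Rationality therefore gives
$$(V^*-V^{\pi,\mu})+\tau\,\mathbb E^{\pi,\mu}N\ \le\ g. \tag{1}$$
Both terms on the left are nonnegative.

Let $\mu_j$ be the response to the price $2^j\theta$. Along a trajectory of $\nu$, let $\omega_h$ denote the history up to $s_h$, and set
$$q_{j,h}=\prod_{i\le h}\mu_j\big(\mu^0(s_i)\mid\omega_i\big).$$
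For every $f\ge0$,
$$\mathbb E^{\pi,\mu_j}\big[f(x_h)\mathbf 1\{\text{obedience through step }h\}\big]=\mathbb E^\nu[q_{j,h}f(x_h)]. \tag{2}$$
Taking $f=1$ and using (1) gives $\mathbb E^\nu[1-q_{j,H}]\le g/(2^j\theta)$. By Markov's inequality,
$$\mathbb P^\nu(q_{j,H}<1/2)\le\frac{2g}{2^j\theta}. \tag{3}$$

Let $j_h$ be the least $j\in\{0,\dots,J\}$ with $q_{j,h}\ge1/2$, or $\infty$ if there is none. Set $W_h=2^{j_h+2}$. Each $q_{j,h}$ is nonincreasing in $h$, so $W_h$ is nondecreasing.

We have $\sum_j2^{-j-1}q_{j,h}\ge1/W_h$, so (2) gives the first claim. The second follows from (3) at $j=J$, since $2^J\theta\ge4$. For the third, $j_H>j$ implies $q_{j,H}<1/2$, so (3) gives
$$\mathbb E^\nu\min\{W_H,2^{J+2}\}=4+\sum_{j=0}^{J-1}2^{j+2}\,\mathbb P^\nu(j_H>j)\le4+\frac{8Jg}{\theta}.\qquad\square$$

### A.2 Proof of Lemma 4.3

All expectations in this proof are under $\nu$. Call step $h$ *live* if $\sum_{i<h}e(x_i)<1$ and $W_h<\infty$. The live steps form an initial segment $1,\dots,\sigma$, possibly empty. The event $\{h\le\sigma\}$ is determined by $\omega_h$, and $\sum_{h\le\sigma}e(x_h)\le2$. Put $E=\mathbb E\sum_{h\le\sigma}e(x_h)$.

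**Bounding the gap:** Let $d(s)=\bar V(s)-V^\nu(s)\in[0,1]$. For $x=(s,\nu(s))$ we have $d(s)\le e(x)+Pd(x)$. Summing over live steps gives
$$V^*-V^\nu\le\mathbb E\,d(s_1)\le E+\mathbb E\,d(s_{\sigma+1}).$$
If $\sigma=H$, then $d(s_{\sigma+1})=0$. Otherwise $\sum_{h\le\sigma}e(x_h)\ge1$ or $W_H=\infty$. Lemma 4.2 thus gives $\mathbb E\,d(s_{\sigma+1})\le E+g/2$. Hence $g\le2E+g/2+\eta$, that is,
$$g\le4E+2\eta. \tag{4}$$

**Bounding the variance:** For $x=(s,\nu(s))$, we have $\operatorname{Var}(R\mid x)\le r(x)$ and
$$\bar V(s)^2-(P\bar V(x))^2\le2\big(\bar V(s)-P\bar V(x)\big)^+\le2r(x)+2e(x).$$
Since $v(x)\le2\operatorname{Var}(R\mid x)+2\operatorname{Var}(\bar V(s')\mid x)$, it follows that
$$v(x)\le6r(x)+4e(x)+2\big(P(\bar V^2)(x)-\bar V(s)^2\big). \tag{5}$$
Sum over the live steps from $i$ onward, conditionally on $\omega_i$. The expected rewards sum to at most 1, the errors sum to at most 2, and the last difference telescopes to at most 1. Writing $c_h=v(x_h)+e(x_h)$, we get
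$$\mathbb E\Big[\sum_{h=i}^\sigma c_h\ \Big|\ \omega_i\Big]\le6+10+2=18 .$$

**Changing the measure:** Let $\bar W_h=\min\{W_h,2^{J+2}\}$ and $\bar W_0=0$. On live steps, $\bar W_h=W_h$. The increment $\bar W_i-\bar W_{i-1}$ is nonnegative and determined by $\omega_i$, so
$$\mathbb E\sum_{h\le\sigma}W_hc_h=\mathbb E\sum_{i=1}^H(\bar W_i-\bar W_{i-1})\sum_{h=i}^\sigma c_h\le18\,\mathbb E\bar W_H\le72+\frac{144Jg}{\theta}.$$
Since $e(x_h)^2=c_hu(x_h)$, the Cauchy-Schwarz inequality and the first claim of Lemma 4.2 give
$$E^2\le\Big(\mathbb E\sum_{h\le\sigma}W_hc_h\Big)\Big(\mathbb E\sum_h\frac{u(x_h)}{W_h}\Big)\le\Big(72+\frac{144Jg}{\theta}\Big)I .$$
Substituting into (4),
$$g\le2\eta+34\sqrt I+48\sqrt{gJI/\theta}\le2\eta+34\sqrt I+g/2+1152\,JI/\theta .$$
Rearranging proves the lemma. $\square$

### A.3 Proof of Lemma 4.4

Draw all $m$ batches independently in advance, and give the $t$-th visit to $x$ its $t$-th stored sample. This does not change the law of the interaction. There are enough samples because each triple is visited at most once per episode.

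**Properties of $F$:** For fixed $\alpha\le1/4$, the derivative of $\hat Y+\alpha\hat v$ in $Y_i$ is $(1+2\alpha(Y_i-\hat Y))/n\ge0$. Thus $F$ is nondecreasing in each argument. Also,
$$\sqrt{\frac{2\hat vL}{n}}+\frac{6L}{n}\ \le\ F-\hat Y\ \le\ 2\sqrt{\frac{2\hat vL}{n}}+\frac{8L}{n}. \tag{6}$$
For the lower bound, split $2L=L/2+3L/2$, apply AM-GM to the first part, and use $\alpha\le1/4$ on the second. For the upper bound, take $\alpha=\min\{1/4,\sqrt{2L/(n\hat v)}\}$.

**Optimism:** Audibert et al. (2009, Theorem 1) show that for i.i.d. variables in $[0,b]$, with probability at least $1-3e^{-z}$,
$$|\hat Y-\mathbb EY|\le\sqrt{2\hat vz/n}+3bz/n.$$
Apply this to $Y_i=R_i+V^*(s_i')$ in every batch, with $b=2$ and $z=L$. By (6), with probability at least $1-1/T$, every batch of every triple $x$ satisfies $F\ge Q^*(x)$. Monotonicity of $F$ and backward induction then give $\bar Q_k\ge Q^*$ for all $k$.

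**One batch and one function:** For i.i.d. variables in $[0,2]$ with variance $v$, with probability at least $1-2e^{-z}$,
$$\hat Y-\mathbb EY\le\sqrt{2vz/n}+2z/n,\qquad \hat v\le2v+4z/n. \tag{7}$$
The first bound is Bernstein's inequality. For the second, let $U_i=(Y_i-\mathbb EY)^2/4\in[0,1]$. Then $\hat v\le\frac4n\sum_iU_i$ and $\mathbb Ee^{U_i}\le e^{2\mathbb EU_i}$, so Markov's inequality applies.

Fix a batch $\mathsf b$ of size $n$ and a function $f$ from the next layer to $[0,1]$. Define $e$, $v$ and $u=u(\mathsf b,f)$ as in Section 4.1, using this batch and using $f$ in place of $\bar V$. For $z\ge L$, (6) and (7) imply
$$e\le6\sqrt{vz/n}+16z/n .$$
Hence $e\le12\sqrt{vz/n}$ or $e\le32z/n$. In both cases $u\le144z/n$. Therefore
$$\mathbb P\big(n\,u(\mathsf b,f)>144z\big)\le2e^{-z}\qquad\text{for all }z\ge L. \tag{8}$$

**All completion orders:** Fix a permutation $o$ of the $m$ batches. For $0\le i\le m$, let $\bar V^{o,i}$ be the planner's output when the first $i$ batches of $o$ are treated as completed. For a batch $\mathsf b$ of size $n$, define
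$$Z^o_{\mathsf b}=\frac n{144}\max_i u(\mathsf b,\bar V^{o,i}).$$
On layer $h+1$, the functions $\bar V^{o,i}$ depend only on samples from layers after $h$. Conditionally on those samples, the variables $Z^o_{\mathsf b}$ of layer $h$ are independent. By (8), for $t\ge0$, each exceeds $L+t$ with conditional probability at most $2(m+1)e^{-L-t}\le e^{-t}$. So the conditional mean of $e^{Z^o_{\mathsf b}/2}$ is at most $2e^{L/2}$.

Integrating out layers $1,2,\dots,H$ in turn gives $\mathbb E\exp(\frac12\sum_{\mathsf b}Z^o_{\mathsf b})\le(2e^{L/2})^m$. By Jensen's inequality,
$$\mathbb E\max_o\sum_{\mathsf b}Z^o_{\mathsf b}\le2\log\big(m!\,(2e^{L/2})^m\big)\le3mL .$$

In the actual run, let $o$ list the batches in order of completion, with uncompleted batches last. Every $\bar V_k$ equals some $\bar V^{o,i}$. A triple is visited at most once before it has a completed batch, and at most $2n$ times while a batch of size $n$ is in use. Consequently,
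$$\sum_{k,h}u_k(x_h^k)\le X+288\sum_{\mathsf b}Z^o_{\mathsf b}.$$
The right side has expectation at most $X+864mL\lesssim X\iota^2$. $\square$

### A.4 Proofs of Proposition 4.5 and Theorem 4.1

By (1), the policy loss in episode $k$ is at most $g_k$, whatever price is drawn. Whether $\bar V_k$ is optimistic is determined before the draw. Episodes in which it is not contribute at most 1 to $\mathcal L$ in total.

In the remaining episodes we apply Lemma 4.3 conditionally on the past. Lemma 4.4 gives $\mathbb E\sum_kI_k\lesssim X\iota^2$, and hence $\mathbb E\sum_k\sqrt{I_k}\lesssim\iota\sqrt{XT}$. Since $J\lesssim\iota$, this proves the bound on $\mathcal L$. The price is posted on $S$ triples, so $\mathcal C=ST(J+1)\theta/2$. This proves Proposition 4.5.

If $T\ge(1+\kappa S)X\iota^2$, run Algorithm 1 with
$$\theta=\iota\sqrt{\frac{X}{(1+\kappa S)T}}\in[1/T,1].$$
Both $X\iota^3/\theta$ and $\kappa ST\theta\iota$ are then at most $\iota^2\sqrt{(1+\kappa S)XT}$. For smaller $T$, post no payments. The regret is then at most $T\le\iota\sqrt{(1+\kappa S)XT}$. This proves Theorem 4.1. $\square$

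## B Proofs for Hardness Results

We treat the two classes of followers together. A *key* is a leader action when $K=A$, and a joint action when $K=AB$. Every instance contains an *idle chain*, with one state per layer, zero rewards and transitions that ignore the actions. Unused states are unreachable.

The follower uses a default rule everywhere except at the entrance states defined in B.2.

- When $K=A$, its action affects neither reward nor transition. It chooses the action with the largest expected payment, breaking ties by index.
- When $K=AB$, it obeys the suggestion.

The default rule depends only on the leader's announcement. At an entrance, the follower chooses an optimal action given this rule, breaking ties by index. The follower is thus an exact best responder when $K=A$, and is 0-rational when $K=AB$.

### B.1 Proof of Theorem 4.6, Part 1

Start uniformly at one of $\lfloor S/2\rfloor$ states, each followed by the idle chain. At each of these states, one independent and uniformly chosen key has reward $\mathrm{Bernoulli}(1/2+\epsilon)$. The other keys have reward $\mathrm{Bernoulli}(1/2)$.

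For $\epsilon\le1/4$, any bandit strategy with $n$ rounds plays the good key at most $n/K+\epsilon n\sqrt{2n/K}$ times in expectation (Auer et al., 2002, proof of Theorem 5.1). Apply this at each state, conditionally on the sequence of initial states.

The visit count $n$ is binomial with mean $\bar n=T/\lfloor S/2\rfloor$, so $\mathbb En^{3/2}\le\sqrt{\mathbb En\,\mathbb En^2}\le\bar n\sqrt{\bar n+1}$. The average policy loss is therefore at least
$$\epsilon T\Big(\frac12-\epsilon\sqrt{2(\bar n+1)/K}\Big).$$
For $\epsilon=\min\{1/4,\sqrt{K/(32(\bar n+1))}\}$, this is at least $\epsilon T/4\gtrsim\min\{T,\sqrt{SKT}\}$. $\square$

### B.2 Proof of Theorem 4.6, Parts 2 and 3

**Setup:** Let
$$D=\lceil32\log(8T)\rceil,\qquad G=\Big\lfloor\frac{S}{2D+2}\Big\rfloor\ge1,\qquad \zeta^2=\frac{2^{-11}}{\log(16DK)}.$$
Then $G\gtrsim S/\iota$ and $\zeta^2\gtrsim1/\iota$.

There are $G$ gadgets, each with one entrance in layer 1 and $D$ leaves in layer 2. An episode starts at each entrance with probability $p\in(0,1/G]$, and otherwise on the idle chain. At an entrance, the follower has two options.

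- Its first action *enters*: the reward is 0, and the next state is a uniformly random leaf of the gadget.
- Every other action *exits*: the reward is $22/32$, and the next state is on the idle chain.

Leaves also lead to the idle chain.

Independently for each gadget, draw a uniform code $c\in[K]^D$ and a vector $\xi\sim N(0,\zeta^2I_{DK})$. Put $\bar w_c(i,y)=\frac14+\frac12\mathbf 1\{y=c_i\}$. The reward of key $y$ at leaf $i$ is deterministic. It equals $\bar w_c(i,y)$ plus $\xi(i,y)$ clipped to $[-1/32,1/32]$. The probability that any coordinate of a given gadget is clipped is at most $2DK\exp(-2^{-11}/\zeta^2)=1/8$.

Fix a gadget. An announcement determines a distribution $y_i$ over keys at each leaf $i$. Call the announcement *accurate* if $\frac1D\sum_iy_i(c_i)\ge5/8$. Call it *funded* if it posts at least $1/16$ in total on the gadget's triples.

Under an inaccurate announcement, entering has expected reward below $19/32$. The optimal value at the entrance is at least $23/32$. This has two consequences.

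- **(a)** An inaccurate announcement causes policy loss at least $p/32$ at this gadget.
- **(b)** Under an inaccurate and unfunded announcement, the follower exits. Entering is worth less than $21/32$ over the first two steps, including payment, and later steps are the same for both options.

**A simulated run:** Let $M=\lfloor K\zeta^2/(8p)\rfloor$. Collect all randomness other than this gadget's $(c,\xi)$ into a seed. Given the seed and a vector $w\in\mathbb R^{DK}$, simulate the interaction with the following changes at this gadget.

1. In unfunded episodes, the follower exits, using its best-paid exit action.
2. In funded episodes, $w$ serves as the vector of leaf rewards. Any reward shown to the leader is truncated to $[0,1]$.
3. The simulation stops as soon as an $(M+1)$-st funded announcement is made, or after $T$ episodes.

The simulation reads $w$ only in funded episodes that start at this entrance. Each such episode needs at most two linear measurements of $w$: the expected leaf reward $\frac1D\sum_{i,y}y_i(y)w(i,y)$, and one coordinate. The initial state is drawn after the announcement, so the expected number of measurements is at most $2pM$ for every $w$.

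Call the seed together with the measurement values the *transcript*. It determines every simulated announcement. Let $\mathbb P_c$ be its law when $w\sim N(\bar w_c,\zeta^2I)$. Let $\mathbb P_0$ be its law when $w\sim N(\bar w_0,\zeta^2I)$, where $\bar w_0$ is the average of $\bar w_c$ over codes.

**Bounding the information:** Orthonormalize the measurements in order, and discard those in the span of earlier ones. This gives adaptively chosen orthonormal vectors $a_t$. If $w$ has mean $\bar w$, then given the past, $\langle a_t,w\rangle$ is normal with mean $\langle a_t,\bar w\rangle$ and variance $\zeta^2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_c)=\frac1{2\zeta^2}\,\mathbb E_0\sum_t\langle a_t,\bar w_c-\bar w_0\rangle^2 .$$
For uniform $c$, the covariance matrix of $\bar w_c$ is at most $I/(4K)$. The average divergence is therefore at most $pM/(4K\zeta^2)\le1/32$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/8$.

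Under $\mathbb P_0$, the transcript does not depend on $c$. For a fixed announcement, the variables $y_i(c_i)\in[0,1]$ are independent with mean $1/K\le1/2$. By Hoeffding's inequality, the probability that any simulated announcement is accurate is at most $Te^{-D/32}\le1/8$. When $w=\bar w_c+\xi$, this probability is consequently at most $1/4$.

**Returning to the real run:** With probability at least $1/2$, no coordinate is clipped and no simulated announcement is accurate. On this event, (b) and induction on episodes show that the real run agrees with the simulation until the simulation stops. There are two cases.

- An $(M+1)$-st funded announcement is made. The leader has then posted at least $(M+1)/16\ge K\zeta^2/(128p)$ on this gadget.
- All $T$ announcements are inaccurate. By (a), the policy loss at this gadget is at least $pT/32$.

Policy losses and posted payments are nonnegative and add over gadgets. Writing bars for averages over the random instance, we obtain
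$$\frac{32\,\bar{\mathcal L}}{pT}+\frac{128\,p\,\bar{\mathcal C}}{K\zeta^2}\ \ge\ \frac G2. \tag{9}$$

**Part 2:** The case $\kappa=0$ follows from Part 1. For $\kappa>0$, take $p=\min\{1/G,\frac\zeta2\sqrt{\kappa K/T}\}$. Then $128p/(K\zeta^2)\le32\kappa/(pT)$, so (9) gives
$$\bar{\mathcal L}+\kappa\bar{\mathcal C}\ge GpT/64\gtrsim\min\{T,\ \iota^{-3/2}S\sqrt{\kappa KT}\}.$$
Taking the larger of this bound and that of Part 1 proves the claim.

**Part 3:** Take $p=\min\{1/G,\,GK\zeta^2/(512\Lambda)\}$. The second term of (9) is at most $G/4$. Hence $\bar{\mathcal L}\ge GpT/128\gtrsim\min\{T,\ \iota^{-3}S^2KT/\Lambda\}$. $\square$

### B.3 Proof of Corollary 4.7

The lower bound follows from Parts 1 and 3 of Theorem 4.6 with $K=AB$.

For the upper bound, let $\theta=\min\{1,\Lambda/(C'ST\iota)\}$, where $C'$ is the constant in the payment bound of Proposition 4.5. If $\theta\ge1/T$, Algorithm 1 respects the budget, and
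$$\mathcal L\lesssim\iota\sqrt{XT}+X\iota^3+SXT\iota^4/\Lambda .$$
The claim follows because $\mathcal L\le T$ and $\min\{T,X\}\le\sqrt{XT}$. If $\theta<1/T$, then $T\lesssim\iota SXT/\Lambda$, so paying nothing suffices. $\square$

## C Proof for Trajectory Payment

*Proof of Theorem 5.1.* Consider the event on which the optimism statement of Lemma 4.4 holds and every batch satisfies (7) for both of the following choices:

- $Y=R+V^*(s')$, with $z=L$;
- $Y=f(s')$ for every $f\in\{0,1/T,\dots,1\}^{\mathcal S}$, with $z=L+S\log(T+1)\lesssim S\iota$.

This event has probability at least $1-3/T$. We work on it and fix an episode.

**Pointwise error:** Let $d(s)=\bar V(s)-V^*(s)\in[0,1]$ and $v'(x)=\operatorname{Var}(d(s')\mid x)$. Rounding $d$ to the grid changes true and empirical means and standard deviations by at most $1/T\le1/n(x)$.

Write $R+\bar V(s')=(R+V^*(s'))+d(s')$. Apply (7) to each summand, and use (6) with the triangle inequality for empirical standard deviations. Since $\operatorname{Var}(R+V^*(s')\mid x)\le2v(x)+2v'(x)$, we obtain
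$$e(x)\lesssim\sqrt{\frac{v(x)\,\iota}{n(x)}}+\sqrt{\frac{v'(x)\,S\iota}{n(x)}}+\frac{S\iota}{n(x)}. \tag{10}$$
For a triple with no completed batch, (10) holds because $e(x)\le1=n(x)$.

**Summing along $\nu$:** Let $E=\mathbb E^\nu\sum_he(x_h)$ and $\Phi=\mathbb E^\nu\sum_h1/n(x_h)$. Optimism and telescoping give $V^*-V^\nu\le E$. Inequality (5) gives $\mathbb E^\nu\sum_hv(x_h)\le6+4E$.

For $x=(s,\nu(s))$, we have $d(s)\le\bar Q(x)-Q^*(x)\le e(x)+Pd(x)$. Therefore
$$v'(x)\le P(d^2)(x)-d(s)^2+2e(x),$$
and telescoping gives $\mathbb E^\nu\sum_hv'(x_h)\le2E$. Applying Cauchy-Schwarz to (10),
$$E\lesssim\sqrt{(1+E)\iota\Phi}+\sqrt{ES\iota\Phi}+S\iota\Phi .$$
Solving for $E$ gives $E\le c_1(\sqrt{\iota\Phi}+S\iota\Phi)$ for an absolute constant $c_1$.

**Bounding regret:** Set
$$\gamma=\iota\sqrt{(1+\kappa)X/T},\qquad \lambda=c_1\iota\,(S+1/\gamma).$$
Since $\sqrt{\iota\Phi}\le\gamma+\iota\Phi/\gamma$, we have $V^*-V^\nu\le c_1\gamma+\lambda\Phi$. Obeying earns the follower $V^\nu(r+\beta)=V^\nu+\lambda\Phi\ge V^*-c_1\gamma$. Rationality then gives
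$$V^*-V^{\pi,\mu}\le c_1\gamma+\eta+V^{\pi,\mu}(\beta).$$

On every run, the visit count from A.3 bounds the total collected payment by $\lambda\sum_{k,h}1/n_k(x_h^k)\le\lambda(X+2m)\le3\lambda m$. The failure event adds at most 3 to $\mathcal L$. Hence
$$\mathcal R^{\rm tr}(T)\le3+c_1\gamma T+\eta T+3(1+\kappa)\lambda m .$$
Substituting $\gamma$, $\lambda$ and $m\lesssim X\iota$ proves the theorem. $\square$
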